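\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\D}{D_{q,\omega}}
\newcommand{\dq}{\,d_{q,\omega}t}
\newcommand{\Y}{\mathcal{Y}^1}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ty}{\tilde{y}}
\newcommand{\R}{\mathbb{R}}

\title{A short proof of the generalized transversality conditions\\
in the Hahn quantum variational calculus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We derive the Euler--Lagrange equation and the natural boundary conditions of
Malinowska and Martins by moving one value of the extremizer at a time. Neither a
fundamental lemma nor integration by parts is needed. The proof also reveals an
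exceptional position of the end-points, in which the original statement is false,
and gives the correct conditions there.

\medskip\noindent\textbf{Keywords:} Hahn's difference operator; Jackson--N\"orlund
integral; calculus of variations; Euler--Lagrange equation; natural boundary conditions.

\smallskip\noindent\textbf{AMS Subject Classification:} 39A13, 39A70, 49K05.
\end{abstract}

\section{Introduction}

In the classical calculus of variations, a smooth extremizer of
$\int_a^b L(t,y(t),y'(t))\,dt$ solves the Euler--Lagrange equation
$\frac{d}{dt}\partial_3L=\partial_2L$, and $\partial_3L$ vanishes at each end-point
where $y$ is not prescribed. (Throughout, $\partial_i$ is differentiation in the
$i$th argument.) If the Lagrangian also depends on a free end value of $y$, then the
natural boundary condition acquires an integral term. Such problems were studied
in \cite{CTZ} and, on time scales, in \cite{MTnat,MTback}.

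The Hahn quantum calculus replaces $y'(t)$ by the difference quotient of $y$ between
$t$ and $qt+\omega$ \cite{Hahn}, and the integral by a difference of two series
\cite{Aldwoah}. Its variational theory, which extends the variational $q$-calculus
of \cite{Bang}, is due to Malinowska and Torres \cite{MT}; for further developments
see \cite{BMT,BM,MTbook}. Malinowska and Martins \cite{MM} allowed the Lagrangian to
depend on $y(a)$ and $y(b)$. Their main result \cite[Theorem~3.5]{MM} consists of an
Euler--Lagrange equation and two generalized natural boundary conditions.

The proof in \cite{MM} follows the classical pattern. One differentiates under the
integral sign, integrates by parts, and applies the fundamental lemma of \cite{MT}.
Integration by parts rests on the product rule and the fundamental theorem of Hahn's
calculus, and the fundamental lemma is proved by contradiction in several cases.
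The alternative route to the Euler--Lagrange equation in \cite{BMT}, through a
du~Bois-Reymond lemma, needs the same tools.

Our purpose is to show that the first of these three steps is enough. The indicator
function of a single point is a legitimate variation in the Hahn calculus. At an
inner point of the lattice it gives the Euler--Lagrange equation, and at an end-point
it gives the natural boundary condition. The only point left over is the limit of the
lattice, where we use continuity and one telescoping sum. Varying a single ordinate
is Euler's original method \cite{Euler}, and is standard for finite discrete problems
\cite{Cadzow,MW}. One-point test functions also occur inside the proofs of
\cite[Lemma~3.1]{MT} and \cite[Lemma~3.6]{BMT}. The saving here comes from applying
them to the functional itself, and at the end-points as well.

The shorter proof gives more. The Euler--Lagrange equation no longer requires the
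uniform differentiability assumed in \cite{MT,MM}. Moreover, it becomes visible that
\cite[Theorem~3.5]{MM} needs a correction: as printed, it is false whenever one
end-point is an iterate of the other under $t\mapsto qt+\omega$. We prove it in full
for all other pairs of end-points. For the exceptional pairs we prove the assertions
that remain valid, give the missing boundary condition, and disprove the rest.

Section~\ref{sec:pre} contains the definitions; no result of the Hahn calculus is
assumed. In Section~\ref{sec:main} we prove the Euler--Lagrange equation
(Theorem~\ref{thm:EL}) and the natural boundary conditions (Theorem~\ref{thm:nat}),
and then treat the exceptional pairs (Theorem~\ref{thm:linked}). The examples in
Section~\ref{sec:ex} show that the results are sharp, and Section~\ref{sec:con}
concludes.

\section{Preliminaries}\label{sec:pre}

Fix $q\in\,]0,1[$, $\omega\ge0$, an interval $I$ containing
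$\omega_0:=\omega/(1-q)$, and points $a<b$ of $I$. Put
\[
\sigma(t):=qt+\omega=\omega_0+q(t-\omega_0),\qquad
\mu(t):=t-\sigma(t)=(1-q)(t-\omega_0).
\]
The \emph{Hahn difference operator} acts on functions $f:I\to\R$ that are
differentiable at $\omega_0$ by
\[
\D[f](t):=\frac{f(t)-f(\sigma(t))}{\mu(t)}\quad(t\ne\omega_0),\qquad
\D[f](\omega_0):=f'(\omega_0).
\]
For $x\ne\omega_0$, the \emph{orbit} $O_x:=\{x,\sigma(x),\sigma^2(x),\dots\}$ is a
sequence of distinct points that tends to $\omega_0$ without reaching it. We set
$O_{\omega_0}:=\emptyset$ and
\[
O:=O_a\cup O_b,\qquad [a,b]_{q,\omega}:=O\cup\{\omega_0\},\qquad
\chi:=\mathbf{1}_{O_b}-\mathbf{1}_{O_a}.
\]

\begin{definition}
The \emph{Jackson--N\"orlund integral} of $f$ from $a$ to $b$ is
\[
\int_a^b f(t)\dq:=\sum_{t\in O_b}\mu(t)f(t)-\sum_{t\in O_a}\mu(t)f(t)
=\sum_{t\in O}\chi(t)\mu(t)f(t).
\]
\end{definition}

This is the usual definition, because $\mu(\sigma^k(x))=q^k(x(1-q)-\omega)$. Since
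$\sum_{t\in O_x}|\mu(t)|=|x-\omega_0|$, the series converge absolutely when $f$ is
bounded on $O$, in particular when $f$ is continuous at $\omega_0$, and
\begin{equation}\label{eq:bound}
\Bigl|\int_a^b f(t)\dq\Bigr|\le\bigl(|a-\omega_0|+|b-\omega_0|\bigr)\sup_{O}|f|.
\end{equation}

\begin{definition}
The end-points are \emph{linked} if $a=\sigma^m(b)$ or $b=\sigma^m(a)$ for some
$m\ge1$.
\end{definition}

This never happens when $a\le\omega_0\le b$. If the end-points are not linked, then
$O_a$ and $O_b$ are disjoint, as $\sigma$ is injective. In that case $\chi=1$ on
$O_b$ and $\chi=-1$ on $O_a$.

Let $\Y$ be the space of all $y:I\to\R$ such that $y$ and $\D[y]$ are bounded on
$[a,b]$ and continuous at $\omega_0$, and put
$\|y\|_{1,\infty}:=\sup_{[a,b]}|y|+\sup_{[a,b]}|\D[y]|$. For $s\in O$, let $e_s$ be
the function equal to $1$ at $s$ and to $0$ elsewhere. Both $e_s$ and $\D[e_s]$
vanish off the two points $s$ and $\sigma^{-1}(s)$, neither of which is $\omega_0$.
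Hence $e_s\in\Y$.

\section{Main results}\label{sec:main}

With the notation $\{y\}(t):=(t,y(\sigma(t)),\D[y](t),y(a),y(b))$, the problem of
\cite{MM} is
\begin{equation}\label{eq:P}
\cL[y]=\int_a^b L\{y\}(t)\dq\longrightarrow\mathrm{extr},\qquad y\in\Y,
\end{equation}
where each of the values $y(a)$, $y(b)$ is either prescribed or free. The standing
hypotheses are those of \cite{MM}:
\begin{enumerate}
\item[(H1)] $L(t,\cdot)\in C^1(\R^4,\R)$ for each $t\in I$;
\item[(H2)] $L\{y\}$ is continuous at $\omega_0$ for each $y\in\Y$;
\item[(H3)] $\partial_iL\{y\}\in\Y$ for each $y\in\Y$ and $i=2,\dots,5$.
\end{enumerate}

\begin{definition}
A function in $\Y$ is \emph{admissible} if it takes the prescribed end values, and
is an \emph{admissible variation} if it vanishes wherever an end value is prescribed.
An admissible $\ty$ is a \emph{local extremizer} if, for some $\delta>0$, it minimizes
or maximizes $\cL$ among the admissible $y$ with $\|y-\ty\|_{1,\infty}<\delta$.
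\end{definition}

Given a local extremizer $\ty$, we abbreviate
\begin{gather*}
F:=\partial_2L\{\ty\},\qquad p:=\partial_3L\{\ty\},\qquad r:=p-\mu F,\\
A:=\int_a^b\partial_4L\{\ty\}(t)\dq,\qquad B:=\int_a^b\partial_5L\{\ty\}(t)\dq.
\end{gather*}
We call a variation $h$ \emph{regular} if
$g(t,\varepsilon):=L\{\ty+\varepsilon h\}(t)$ satisfies
\begin{equation}\label{eq:U}
\lim_{\varepsilon\to0}\ \sup_{t\in O}\,
\Bigl|\frac{g(t,\varepsilon)-g(t,0)}{\varepsilon}-\partial_2g(t,0)\Bigr|=0.
\end{equation}
In \cite{MM} the variations are assumed to be regular: this is condition~(i) of
Lemma~3.3 there. Conditions (ii) and (iii) of that lemma concern the existence of
integrals, and follow from (H1)--(H3).

\begin{lemma}\label{lem}
If $\ty$ is a local extremizer of \eqref{eq:P} and $h$ is a regular admissible
variation, then
\begin{equation}\label{eq:var}
\sum_{t\in O}\chi(t)\bigl[p(t)h(t)-r(t)h(\sigma(t))\bigr]+A\,h(a)+B\,h(b)=0.
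\end{equation}
\end{lemma}

\begin{proof}
The function $\varepsilon\mapsto\cL[\ty+\varepsilon h]$ has a local extremum at $0$.
By \eqref{eq:bound} and \eqref{eq:U}, its derivative there exists and equals the
integral of
\[
\partial_2g(t,0)=F(t)h(\sigma(t))+p(t)\D[h](t)
+\partial_4L\{\ty\}(t)\,h(a)+\partial_5L\{\ty\}(t)\,h(b).
\]
Since $\mu\D[h]=h-h\circ\sigma$, this integral is the left side of \eqref{eq:var}.
\end{proof}

\subsection{The Hahn quantum Euler--Lagrange equation}

\begin{theorem}[Euler--Lagrange equation]\label{thm:EL}
Assume (H1)--(H3), and let the end-points not be linked. Then every local extremizer
$\ty$ of \eqref{eq:P} satisfies
\begin{equation}\label{eq:EL}
\partial_2L\{\ty\}(t)=\D\bigl[\partial_3L\{\ty\}\bigr](t)
\end{equation}
for all $t\in[a,b]_{q,\omega}$.
\end{theorem}

\begin{proof}
Let $t\in O$ and $h=e_{\sigma(t)}$. The orbits are disjoint, so $\sigma(t)$ is not an
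end-point and $h$ is admissible. It is also regular, by (H1), because
$g(s,\varepsilon)$ can depend on $\varepsilon$ only for $s=t$ and $s=\sigma(t)$.
As $\chi(\sigma(t))=\chi(t)\neq0$, identity \eqref{eq:var} reads
\begin{equation}\label{eq:match}
p(\sigma(t))=r(t).
\end{equation}
By the definition of $r$, this says that $F(t)=\D[p](t)$, which is \eqref{eq:EL}.
Both sides are continuous at $\omega_0$ by (H3), and $\omega_0$ is a limit of points
of $O$. So \eqref{eq:EL} holds at $\omega_0$ too.
\end{proof}

\begin{remark}
In discrete mechanics, \eqref{eq:match} is known as the matching of momenta \cite{MW}.
\end{remark}

\subsection{Natural boundary conditions}

\begin{theorem}[Natural boundary conditions]\label{thm:nat}
Assume (H1)--(H3), and let the end-points not be linked. Let $\ty$ be a local
extremizer of \eqref{eq:P} whose admissible variations are regular. Then
\eqref{eq:EL} holds on $[a,b]_{q,\omega}$, and
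\begin{align}
\partial_3L\{\ty\}(a)&=\phantom{-}\int_a^b\partial_4L\{\ty\}(t)\dq
&&\text{if $y(a)$ is free,}\label{eq:a}\\
\partial_3L\{\ty\}(b)&=-\int_a^b\partial_5L\{\ty\}(t)\dq
&&\text{if $y(b)$ is free.}\label{eq:b}
\end{align}
\end{theorem}

\begin{proof}
The first assertion is Theorem~\ref{thm:EL}. Let $y(b)$ be free.

If $b\ne\omega_0$, take $h=e_b$. No $t\in O$ has $\sigma(t)=b$, so \eqref{eq:var}
reads $p(b)+B=0$, which is \eqref{eq:b}.

If $b=\omega_0$, then $O=O_a$; take $h=1-e_a$. By \eqref{eq:match}, the partial sums
of the series in \eqref{eq:var} are
\[
-\sum_{k=1}^{n}p(\sigma^k(a))+\sum_{k=0}^{n}p(\sigma^{k+1}(a))=p(\sigma^{n+1}(a)).
\]
They tend to $p(\omega_0)=p(b)$, so again $p(b)+B=0$.

If $y(a)$ is free, exchange the roles of $a$ and $b$. This reverses the sign of $\chi$
and replaces $B$ by $A$. We get $-p(a)+A=0$, which is \eqref{eq:a}.
\end{proof}

\begin{remark}
The regularity hypothesis was used for just one variation per free end-point.
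Example~\ref{ex:U} shows that it cannot be omitted altogether.
\end{remark}

\subsection{Linked end-points}

For linked end-points the tails of the two series cancel, and \eqref{eq:P} becomes a
finite discrete problem. The same variations then give conditions of the familiar
discrete type (cf.\ \cite{Cadzow,MTnat,MTback}).

\begin{theorem}[Linked end-points]\label{thm:linked}
Assume (H1)--(H3), and let $\{a,b\}=\{x_0,x_m\}$, where $m\ge1$ and
$x_k=\sigma^k(x_0)$. Let $\ty$ be a local extremizer of \eqref{eq:P}. Then:
\begin{enumerate}
\item equation \eqref{eq:EL} holds at $x_k$ for $0\le k\le m-2$;
\item if $y(x_0)$ is free, then its condition, \eqref{eq:a} or \eqref{eq:b}, holds;
\item if $y(x_m)$ is free, then its condition holds with the left side $p(x_m)$
replaced by $r(x_{m-1})$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\kappa=1$ if $x_0=b$, and $\kappa=-1$ if $x_0=a$. Then $\chi=\kappa$ at
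$x_0,\dots,x_{m-1}$, and $\chi=0$ elsewhere. Thus $\cL$ is a finite sum, and
\eqref{eq:var} holds for every admissible variation, regular or not. For $h=e_{x_k}$
the sum in \eqref{eq:var} equals $\kappa(p(x_k)-r(x_{k-1}))$ if $0<k<m$, equals
$\kappa p(x_0)$ if $k=0$, and equals $-\kappa r(x_{m-1})$ if $k=m$. These three cases
give the three assertions.
\end{proof}

\section{Illustrative examples}\label{sec:ex}

The first example shows that, for every linked pair, each assertion of
\cite[Theorem~3.5]{MM} not contained in Theorem~\ref{thm:linked} is false.

\begin{example}\label{ex:sharp}
With the notation of Theorem~\ref{thm:linked}, let
\[
L\{y\}(t)=P(t)\,\D[y](t),\qquad P(t):=(t-x_0)\cdots(t-x_{m-1}).
\]
Hypotheses (H1)--(H3) hold, and all variations are regular because $g$ is affine in
$\varepsilon$. Since $\chi P=0$, we have $\cL\equiv0$, so every admissible function
is a minimizer. Here $p=P$, $F=0$ and $A=B=0$. By Rolle's theorem, all $m-1$ zeros
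of $P'$ lie strictly between $x_0$ and $x_{m-1}$. Hence $\D[P](\omega_0)\neq0$ and, by
the mean value theorem, $\D[P](x_k)\ne0$ for $k\ge m-1$. So \eqref{eq:EL} fails at
all these points. The unmodified boundary condition at $x_m$ fails as well, because
$P(x_m)\ne0$.
\end{example}

\begin{remark}
The error comes from the fundamental lemma (\cite[Lemma~3.1]{MT},
\cite[Lemma~2.12]{MM}), whose proof tacitly takes the orbits to be disjoint. Indeed,
$\int_a^bP(t)h(\sigma(t))\dq=0$ for every $h$, although $P$ does not vanish
identically on $[a,b]_{q,\omega}$. For a related caution about fundamental lemmas on
time scales, see \cite{FT}.
\end{remark}

Linked end-points also occur in problems that are not degenerate.

\begin{example}
Take $q=1/2$, $\omega=1$, $a=0$, $b=1$ and $I=\R$, so that $b=\sigma(a)$ and
$\int_0^1f(t)\dq=f(0)$. Leave both end values free, and let
\[
L\{y\}(t)=y(\sigma(t))+\tfrac12\bigl(\D[y](t)\bigr)^2+(y(1)-1)^2+y(0)^2.
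\]
This problem belongs to the family of \cite[Section~4, Figure~2]{MM}. The functional
\[
\cL[y]=y(1)+\tfrac12(y(1)-y(0))^2+(y(1)-1)^2+y(0)^2
\]
is smallest exactly when $y(0)=1/8$ and $y(1)=3/8$. Thus $\ty(t)=(1+2t)/8$ is a
global minimizer, with $F\equiv1$, $p\equiv1/4$, $A=1/4$ and $B=-5/4$. Both
\eqref{eq:EL} and \eqref{eq:b} fail. On the other hand $p(0)=A$ and $r(0)=5/4=-B$, as
Theorem~\ref{thm:linked} requires.
\end{example}

Finally, (H1)--(H3) alone do not imply the natural boundary conditions.

\begin{example}\label{ex:U}
Let $\omega=0$ and $I=[a,b]=[0,1]$, with $y(0)=0$ prescribed and $z=y(1)$ free.
Choose a smooth, compactly supported $\theta:\R\to\R$ equal to $1$ near $0$. Put
$L\{y\}(0)=z$ and
\[
L\{y\}(t)=z-z\,\frac{\theta(z/t)-\theta(z/(qt))}{(1-q)t},\qquad 0<t\le1.
\]
This is smooth in $z$ for each $t$. For each $z$, including $z=0$, both $L$ and
$\partial_5L$ are smooth in $t$ and constant near $t=0$. So (H1)--(H3) hold. The
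integral telescopes to $\cL[y]=z-z\theta(z)$, which vanishes for small $z$. Hence
$\ty=0$ is a local minimizer. However, $p\equiv0$ and $B=1$, so \eqref{eq:b} fails.
\end{example}

\section{Conclusions}\label{sec:con}

Away from $\omega_0$, the Euler--Lagrange equation and the generalized natural
boundary conditions say the same thing: the partial derivative of $\cL$ with respect
to each free value $y(s)$, $s\in O$, is zero. The conditions at $\omega_0$ are obtained
by passing to a limit along an orbit. This proves the theorem of Malinowska and
Martins for exactly those pairs of end-points for which it is true, and corrects it
for the others. The isoperimetric and sufficiency theorems of \cite{MM} are separate
results, which we have not examined here.

\end{document}
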